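# The Simulation Cost of Model Selection for Off-policy Evaluation: Many Simulators for the Price of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with simulators requires choosing among them from offline data. Existing guarantees for this task count the data, but the selectors run on Monte-Carlo rollouts, which dominate their cost. We ask how much simulation is necessary. Consider $m$ black-box simulators, one of them correct, with effective horizon $H$, concentrability $C$ and target error $\epsilon V_{\max}$. We give (1) a selector that uses $\tilde O(CH/\epsilon^2)$ real transitions and $\tilde O(CH^4(\epsilon^{-4}+m\epsilon^{-2}))$ simulator calls, and (2) lower bounds of $\Omega(CH/\epsilon^2)$ transitions and $\Omega(CH^4/\epsilon^4+mH/\epsilon^2)$ calls. For all $2\le m\le\epsilon^{-2}$, the minimax simulation cost is therefore $\tilde\Theta(CH^4/\epsilon^4)$. Any scheme that divides its budget equally among the simulators pays $m$ times as much.

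## 1 Introduction

Offline reinforcement learning relies on OPE to validate policies, and OPE relies on modeling choices that must themselves be validated. Liu et al. [1] formulate this second task as selection among candidate value functions or simulators. For simulators, they give selectors with $n^{-1/2}$ error under concentrability, assuming exact access to the candidates' Q-values and Bellman backups.

A black-box simulator provides neither. Liu et al. therefore evaluate these quantities *lazily*, by resetting the simulators to the states in the data and averaging rollouts. A single experiment took nearly a week. Their model-based selectors need rollouts for all $m^2$ pairs of simulators and were run with only five candidates. They also observe that some selectors converge with $O(1)$ rollouts per data point. This raises a question that their guarantees do not address: **how much simulation does model selection need, and must it be paid again for every candidate?**

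Our contributions are:

1. **New selector (Section 3).** Gated-Tournament does one expensive computation per data point and shares it among all candidates. Up to logarithms, it compares $\epsilon^{-2}$ simulators at the cost of comparing two. It needs no likelihoods, no auxiliary function class and no knowledge of $C$.
2. **Lower bounds (Section 4).** Two simulators already require $\Omega(CH^4/\epsilon^4)$ calls, however much real data is available. Consequently, with $O(1)$ rollouts per data point and per simulator, no selector beats $n^{-1/4}$ under concentrability alone.

The table omits logarithms. Its first row estimates every required value to the accuracy $\epsilon/(H\sqrt C)$ at which the analysis in [1] operates.

| Method | Real transitions | Simulator calls |
|---|---|---|
| Regression selector [1], direct implementation | $CH^2/\epsilon^2$ | $m^2C^2H^5/\epsilon^4$ |
| Gated-Tournament | $CH/\epsilon^2$ | $CH^4/\epsilon^4+mCH^4/\epsilon^2$ |
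| Lower bound | $CH/\epsilon^2$ | $CH^4/\epsilon^4+mH/\epsilon^2$ |
| Lower bound, equal budgets | $CH/\epsilon^2$ | $mCH^4/\epsilon^4$ |

## 2 Preliminaries and Model Selection Problem

**Candidate MDPs.** We are given a target policy $\pi$ and $m\ge2$ discounted MDPs that differ only in their transitions. Write $x=(s,a)$ and $H=1/(1-\gamma)$. The known rewards are scaled to $r(x)\in[0,1/H]$, so $V_{\max}=1$. Let $\nu$ be the initial state-action distribution, which can be sampled. Let $P_k$ be the state-action kernel of candidate $k$ under $\pi$. Then
$$Q_k=r+\gamma P_kQ_k\in[0,1],\qquad J_k=\mathbb E_\nu[Q_k].$$

**Data and Coverage.** One unknown candidate, indexed by $\star$, is the real environment. The data are $n$ i.i.d. pairs $(x,x')$ with $x\sim\mu$ and $x'\sim P_\star(\cdot|x)$, where $\mu$ is unknown. We draw the action in $x'$ from $\pi$ ourselves.

Let $d=(1-\gamma)\sum_t\gamma^t\nu P_\star^t$. We assume $d\le C\mu$, and assume nothing about coverage in the other candidates. For bounded $f$, the flow equation gives
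$$\mathbb E_d[f-\gamma P_\star f]=\mathbb E_\nu[f]/H,\quad\text{so}\quad\gamma\,\mathbb E_d[P_\star f]\le\mathbb E_d[f]\ \text{ if }f\ge0.\tag{1}$$

**Simulator Access.** A *call* takes any $(k,x)$ and returns an independent draw from $P_k(\cdot|x)$. A *rollout* runs simulator $k$ from $x$, stops before each step with probability $1-\gamma$, and returns $Hr$ at the final pair. It lies in $[0,1]$, has mean $Q_k(x)$, and costs at most $H$ calls in expectation.

**Model Selection.** Given $\epsilon,\delta\in(0,1)$, the task is to find $\hat\imath$ with $|J_{\hat\imath}-J_\star|\le\epsilon$. Set $L=\lceil c_0\log(2mnH/(\epsilon\delta))\rceil$ for a large absolute constant $c_0$. The notation $\tilde O$ hides powers of $L$.

## 3 New Model-Based Selector

### 3.1 Challenges of Lazy Evaluation

The sign-flip selector of [1] multiplies each TD error by the predicted sign of a Bellman residual. A value error of $\epsilon$ may come from residuals of size $\epsilon/H$, so each sign can cost $H^2/\epsilon^2$ rollouts. We want to pay this only once per data point.

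**Sharing the sign.** We compare a group of high-value candidates with a group of low-value candidates. By (1), the difference of their averaged Q-functions has positive mean residual under $d$. A single *gate*, which admits data points where this residual is positive, therefore produces evidence against one of the groups.

**Finding a guide.** Computing the gate requires the true dynamics. A mixture of the candidates is not a safe substitute, since it may leave the region covered by the data. We instead use one candidate as a *guide*, and learn which guides to trust through occasional *audits* of all candidates.

**Keeping audits cheap.** A guide needs only to be accurate relative to the size of the quantities it predicts. We split these quantities into dyadic scales. Large scales need frequent audits but few rollouts, and small scales need many rollouts but rare audits. The powers of $\epsilon$ cancel in the audit cost per data point.

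### 3.2 Gated-Tournament

Fix
$$\kappa=\frac{\epsilon}{800},\quad\beta=\frac\kappa H,\quad\eta=\frac\kappa8,\quad\theta=\frac1{20000L^2},\quad\xi=\frac\beta{50L}.$$

**The shared function.** A *duel* compares two disjoint nonempty groups $I_+,I_-\subseteq[m]$. Each $i\in I_\pm$ has a sign $\chi_i=\pm1$ and a weight $W_i>0$. Put $W_\pm=\sum_{i\in I_\pm}W_i$, and $\lambda_i=W_i/(2W_\pm)$ for $i\in I_\pm$. Define
$$F=\tfrac12\sum_i\lambda_i\,(\chi_iQ_i+\kappa Q_i^2).$$
The quadratic term will offset the variance of the TD errors. To *sample* $F(x)$, draw $i\sim\lambda$, take two rollouts $U,U'$ of simulator $i$ from $x$, and return $(\chi_iU+\kappa UU')/2$. This is unbiased and lies in $[-1,1]$.

**Scales.** Let $\rho_j=2^j\kappa$ and $R_j=8\rho_j$, and let $D$ be the least integer with $\rho_D\ge1$. Put $\tau_0(u)=u$, and $\tau_j(u)=\operatorname{sgn}(u)(|u|-\rho_j)_+$ for $j\ge1$.

For a transition $(x,x')$, write $u=F(x)$ and $u'=\gamma F(x')$. Let $\hat u_j,\hat u'_j$ be their estimates from $\lceil8HL/\rho_j^2\rceil$ fresh samples each. For $0\le j<D$, define the statistics
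$$Z_j=\operatorname{clip}_{[-R_j,R_j]}\big(\tau_j(\hat u_j)-\tau_{j+1}(\hat u_{j+1})-\tau_j(\hat u'_j)+\tau_{j+1}(\hat u'_{j+1})\big),\qquad V_j=Z_j^2/R_j.$$
To *probe* simulator $k$ at $x$ on scale $j$, draw $K_j=\lceil R_jL/(\theta\xi)\rceil$ transitions from $P_k(\cdot|x)$. Compute $(Z_j,V_j)$ independently for each, and return the averages $(\hat Z_j^k,\hat V_j^k)$.

**The duel.** Initialize every $W_i=1$, and let $p$ be uniform on all of $[m]$. Each round reads one new data point $(x,x')$ and uses the $F$ defined at the start of that round.

1. *Gate.* Draw a guide $k\sim p$ and probe it at $x$ on every scale. Set $A=1$ if $\sum_j(\hat Z_j^k-200\theta\hat V_j^k)\ge4\beta$, and $A=0$ otherwise.

2. *Bet.* If $A=1$, do the following for each $i\in I_+\cup I_-$. Estimate $\phi_i=\chi_i+2\kappa Q_i(x)$ with one rollout. Independently estimate $\Delta_i=Q_i(x)-r(x)-\gamma Q_i(x')$ with $\lceil H\rceil$ rollouts per Q-value. Set $W_i\leftarrow W_i/(1+\eta\hat\phi_i\hat\Delta_i)$.

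3. *Audit.* Choose at most one statistic $Y$, giving probability $\kappa R_j$ to each of $Z_j$ and $V_j$. These probabilities sum to at most $32\kappa<1$. If a statistic on scale $j$ is chosen, probe all $m$ simulators at $x$ on that scale, and compute $Y$ once on the real transition. Define
$$a_{ik}=\frac\theta{R_j}\operatorname{sgn}(\hat Y^i-\hat Y^k)\Big(Y-\frac{\hat Y^i+\hat Y^k}2\Big)$$
if $|\hat Y^i-\hat Y^k|>14\theta(\hat V_j^i+\hat V_j^k)+8\xi$, and $a_{ik}=0$ otherwise. Update $p_i\leftarrow p_i(1+\sum_kp_ka_{ik})$ simultaneously for all $i$. Since $a$ is antisymmetric and $|a_{ik}|\le2\theta$, $p$ remains a distribution.

4. *Stop.* If one of the groups has $W_\pm\le e^{-L}$, reject one such group and stop.

**The tournament.** Estimate each $J_i$ to accuracy $\epsilon/24$, with failure probability $e^{-L}$, using $O(L/\epsilon^2)$ rollouts. While the surviving estimates span an interval longer than $\epsilon/2$, run a duel between the survivors in its top third and those in its bottom third, and delete the rejected group. Then output any survivor.

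The span shrinks by a factor of $2/3$ each time, so there are at most $L$ duels. Give each duel $L$ separate blocks of $\lfloor n/L^2\rfloor$ data points. A duel that exhausts a block restarts on its next block. If it exhausts all of them, the selector abstains. All proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c$ such that Gated-Tournament satisfies the following.*

*(a) For any $\mu$, the probability of outputting $\hat\imath$ with $|J_{\hat\imath}-J_\star|>\epsilon$ is at most $\delta$.*

*(b) If $d\le C\mu$ and $n\ge cCHL^5/\epsilon^2$, it outputs an $\epsilon$-accurate candidate with probability at least $1-\delta$. Its expected number of calls is*
$$\tilde O\Big(\frac{CH^4}{\epsilon^2}\Big(\frac1{\epsilon^2}+m\Big)\Big).$$

## 4 Lower Bounds

The next result allows adaptive calls at arbitrary states, and allows the estimator to output any real number.

**Theorem 2.** *Let $m\ge2$, $C\ge8$, $H\ge8$ and $\epsilon\le1/200$. Suppose an estimator uses $n$ transitions and at most $N$ calls. Suppose it is $\epsilon$-accurate with probability at least $3/4$ on every finite instance with these parameters. Then, for an absolute constant $c>0$,*
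$$n\ge c\,\frac{CH}{\epsilon^2},\qquad N\ge c\Big(\frac{CH^4}{\epsilon^4}+\frac{mH}{\epsilon^2}\Big).$$
*If it makes at most $N/m$ calls to each simulator, then $N\ge c\,mCH^4/\epsilon^4$.*

An estimator with success probability $0.9$ can be truncated at ten times its expected budget, so the bounds also apply to expected cost. For $m\le\epsilon^{-2}$, Theorem 1 is thus optimal in both resources at once, up to logarithms.

**$O(1)$ Rollouts.** A budget of $l$ rollouts per data point and per simulator amounts to $O(nlH)$ calls to each simulator. Theorem 2 then forces $n=\Omega(CH^3/(l\epsilon^4))$. Such a scheme needs $l=\Omega(H^2/\epsilon^2)$ to reach the optimal data complexity. This is consistent with the $n^{-1/2}$ bound for LSTD-Tournament in [1], which depends on a matrix-conditioning parameter instead of $C$.

## 5 Limitations, Future Directions, and Conclusion

Selecting among simulators has an unavoidable $\epsilon^{-4}$ simulation cost, but that cost can be shared by all candidates.

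**Very Many Candidates.** For $m>\epsilon^{-2}$, the bounds match in $m$ and $\epsilon$, but the coefficient of $m/\epsilon^2$ is only located between $H$ and $CH^4$.

**Assumptions.** We assume realizability and use the $L_\infty$ concentrability of the sign-flip selector. The regression selector of [1] needs only the weaker $L_2$ coefficient. Our lower bounds concern i.i.d. tuples from a general $\mu$, and trajectory data could be easier.

**Practice.** The constants are not optimized, and we report no experiments. Liu et al. found that their model-based selectors, run with 128 rollouts, generally lost to LSTD-Tournament. Theorem 2 suggests rollout noise as a possible cause, which we have not tested.

## A Other Related Works

**Data Complexity.** Van der Laan et al. [2] give misspecification-robust tournaments for fitted Q-functions, using either coercivity or candidate occupancy ratios. Their candidates can be evaluated exactly. Sharp horizon dependence through variance arguments is known in tabular models [4] and with likelihood access [3]. Our contribution is to determine the simulation cost while retaining the sharp data rate.

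The printed statement of Theorem 4 in [1] omits a factor $1/(1-\gamma)$ that appears in its proof. This explains its apparent conflict with our lower bound on $n$.

**Selection from Samples.** The closest result that counts simulations is due to Jiang [5]. It selects among conditional samplers in total variation, given a suitable discriminator class. It uses $\tilde O(\epsilon^{-2})$ real points and $\tilde O(\epsilon^{-2})$ draws per point and candidate, for $\tilde O(m\epsilon^{-4})$ in total. Gerber and Polyanskiy [6] study the trade-off between real and simulated samples for unconditional distributions, where the cost depends on the size of the distribution class.

**Techniques.** Our selector borrows several ideas:

- Additive query cost through sampled multiplicative weights comes from sublinear game solvers [7, 8]. Here the payoffs also depend on an unknown kernel.
- The weight update is testing by betting [9].
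- The audits combine label-efficient prediction [10] with Scheffé-type comparisons [11].
- The scales telescope as in multilevel Monte Carlo [12].
- The term $Q_i(x)$ in $\phi_i$ is the LSTD instrument, whose on-policy positivity is classical [13].

The lower bounds hide latent types among many states and add unreachable decoys, following [14, 15].

## B Proofs

### B.1 Proof of Theorem 1

Choose $c_0$ so large that $D\le L$, $1+\log m\le L$, $L2^{-L}\le\delta/2$ and $e^{-L}\le\delta\beta/(100mnL^2)$.

We first analyze one block of a duel in which $J_i-J_k\ge\epsilon/12$ for all $i\in I_+$ and $k\in I_-$. Let $T$ be the number of rounds played. Within a round we condition on the past, so $F$ and $p$ are fixed. Put $g=F-\gamma P_\star F$ and $G=\mathbb E_d|g|$. Since $\mathbb E_\nu F\ge\epsilon/48$, equation (1) gives
$$\mathbb E_d[g]\ge16\beta,\qquad\text{and hence}\qquad16\beta\le G\le2\,\mathbb E_d[g_+].\tag{2}$$

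For a statistic $Y$, let $\bar Y^k(x)$ be its mean when $x'\sim P_k(\cdot|x)$. Put $z_k=\sum_j\bar Z_j^k$ and $v_k=\sum_j\bar V_j^k$. The error of guide $k$ is
$$e_k(x)=\sum_j\sum_{Y\in\{Z_j,V_j\}}\Big(|\bar Y^k-\bar Y^\star|-30\theta(\bar V_j^k+\bar V_j^\star)-30\xi\Big)_+.\tag{3}$$

**Lemma 1 (Bets).** *Let $\Phi=\frac12\log(W_+W_-)$. Given $x$ and $A$, its expected increment is at most $-2\eta A(g(x)-\beta)$.*

*Proof.* Assume $A=1$ and fix $x'$. Let $y=r(x)+\gamma Q_i(x')$. Convexity gives $y^2\le1/H+\gamma Q_i(x')^2$, and we have $2Q_i(x)\Delta_i=Q_i(x)^2-y^2+\Delta_i^2$. Since $\sum_i\lambda_i\chi_i=0$, it follows that
$$\sum_i\lambda_i\phi_i\Delta_i\ge2\big(F(x)-\gamma F(x')\big)-\beta+\kappa\sum_i\lambda_i\Delta_i^2.$$

Put $X_i=\eta\hat\phi_i\hat\Delta_i$. Then $|X_i|\le1/2$ and $\mathbb EX_i=\eta\phi_i\Delta_i$. As $|\hat\phi_i|\le2$ and $\operatorname{Var}\hat\Delta_i\le1/(2H)$, we also have $2\,\mathbb EX_i^2\le\eta\kappa(\Delta_i^2+1/(2H))$.

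By $\log w\le w-1$, the increment of $\Phi$ is at most
$$\sum_i\lambda_i\Big(\frac1{1+X_i}-1\Big)\le\sum_i\lambda_i(-X_i+2X_i^2).$$
The $\Delta_i^2$ terms cancel in expectation, leaving at most $-2\eta(F(x)-\gamma F(x')-\beta)$. The gate does not use $x'$, so we may average over $x'\sim P_\star(\cdot|x)$. ∎

**Lemma 2 (Scales).** *We have $|z_\star-g|\le\beta$ everywhere, and $\mathbb E_d[v_\star]\le11L^2G$.*

*Proof.* Fix $j$. The function $\psi=\tau_j-\tau_{j+1}$ is nondecreasing and 1-Lipschitz, with $\psi(0)=0$ and $|\psi|\le2\rho_j$. Write the unclipped statistic as $\psi(u)-\psi(u')+\mathrm{err}$.

By Hoeffding's inequality, with probability at least $1-8e^{-L}$, all four estimates are accurate:
$$|\hat u_i-u|,\ |\hat u_i'-u'|\le\frac{\rho_i}{2\sqrt H}\qquad(i=j,j+1).$$
Call this event $\mathcal E$. On it $|\mathrm{err}|\le3\rho_j$, so no clipping occurs. Elsewhere clipping changes the statistic by at most 4. The means of the unclipped statistics telescope to $u-u'$, because $\tau_0$ is the identity and $\tau_D$ vanishes on $[-1,1]$. Thus $|z_\star-g|\le32Le^{-L}\le\beta$.

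For the second claim, let $x\sim d$ and $x'\sim P_\star(\cdot|x)$. Let $\Lambda(u)=\int_0^u\psi$, which is convex and nonnegative. Since $0\le\psi'\le1$,
$$\tfrac12(\psi(u')-\psi(u))^2\le\int_u^{u'}(\psi(w)-\psi(u))\,dw=\Lambda(u')-\Lambda(u)+\psi(u)(u-u').$$
Convexity and (1) give $\mathbb E\Lambda(u')\le\gamma\,\mathbb E\Lambda(F(x'))\le\mathbb E\Lambda(u)$. Therefore
$$\mathbb E(\psi(u)-\psi(u'))^2\le2\,\mathbb E_d[\psi(F)g]\le4\rho_jG.$$

We next bound the error term. On $\mathcal E$, if $i\ge1$ and $|u|<\rho_i/2$, then $\tau_i(\hat u_i)=\tau_i(u)=0$. In every case on $\mathcal E$, therefore,
$$(\tau_i(\hat u_i)-\tau_i(u))^2\le\frac{\rho_i(|u|+\kappa)}{2H},$$
and likewise for $u'$. Summing the four errors gives $\mathrm{err}^2\le6\rho_j(|u|+|u'|+2\kappa)/H$.

Expand $F=g+\gamma P_\star F$ for $\lceil HL\rceil$ steps and apply (1). This gives
$$\mathbb E|u'|\le\mathbb E|u|\le\lceil HL\rceil G+e^{-L}\le3HLG.$$
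Together with (2), we obtain $\mathbb E[\mathrm{err}^2\mathbf 1_{\mathcal E}]\le37\rho_jLG$. Since $V_j\le8$ always,
$$\mathbb EV_j\le\frac{8\rho_jG+74\rho_jLG}{8\rho_j}+64e^{-L}\le11LG.$$
Summing over the at most $L$ scales completes the proof. ∎

**Accuracy of probes.** For $Y\in\{Z_j,V_j\}$ we have $|Y|\le R_j$ and $Y^2\le R_jV_j$. By Bernstein's inequality, with probability at least $1-4e^{-L}$, both outputs of a probe satisfy
$$|\hat Y^k-\bar Y^k|\le\sqrt{\frac{2R_j\bar V_j^kL}{K_j}}+\frac{4R_jL}{3K_j}\le\theta\bar V_j^k+\xi.\tag{4}$$
In that case $\bar V_j^k\le2\hat V_j^k+2\xi$ and $\hat V_j^k\le2\bar V_j^k+\xi$.

**Lemma 3 (Audits).** *Let $e^{(t)}$ be the error (3) of the guide drawn in round $t$, at that round's data point. Then $\mathbb E\sum_{t\le T}e^{(t)}\le2L/(\theta\kappa)$.*

*Proof.* In an audit, $\log p_\star$ increases by at least $\sum_kp_k(a_{\star k}-a_{\star k}^2)$. This follows from concavity and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$.

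Fix $x$, $k$ and the audited statistic $Y$ on scale $j$. Condition on probes of $\star$ and $k$ that satisfy (4). Put $B=|\hat Y^\star-\hat Y^k|$ and $S=\hat V_j^\star+\hat V_j^k$. The real observation has mean $\bar Y^\star$ and second moment at most $R_j\bar V_j^\star$. Also $(\hat Y^\star)^2+(\hat Y^k)^2\le R_jS$. So, if $B>14\theta S+8\xi$,
$$\mathbb Ea_{\star k}\ge\frac\theta{R_j}\Big(\frac B2-2\theta S-2\xi\Big),\qquad\mathbb Ea_{\star k}^2\le\frac{\theta^2}{R_j}(2\bar V_j^\star+S)\le\frac\theta{R_j}(5\theta S+2\xi).$$
Otherwise $a_{\star k}=0$. In both cases,
$$\mathbb E[a_{\star k}-a_{\star k}^2]\ge\frac\theta{2R_j}(B-14\theta S-8\xi)_+.$$
By (4), this positive part is at least the term for $Y$ in (3). The two probes fail with probability at most $8e^{-L}$, which costs at most $16e^{-L}$ in expectation.

Statistic $Y$ is audited with probability $\kappa R_j$. The expected increase of $\log p_\star$ in a round is therefore at least $\frac{\theta\kappa}2\sum_kp_ke_k(x)-16e^{-L}$. Its total increase is at most $\log m$. Sum up to the bounded stopping time $T$, and use $\log m+16ne^{-L}\le L$. ∎

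**Lemma 4 (Gate).** *In each round, $\mathbb E[A(g(x)-\beta)]\ge\beta/C-8\,\mathbb E[e_k(x)]-20Le^{-L}$.*

*Proof.* Write $e=e_k(x)$. By (3), both $|z_k-z_\star|$ and $|v_k-v_\star|$ are at most $30\theta(v_k+v_\star)+0.6\beta+e$. In particular, $v_k\le2v_\star+\beta+2e$.

Suppose all of the guide's probes satisfy (4). Then
$$\Big|\sum_j\hat Z_j^k-z_\star\Big|,\ \Big|\sum_j\hat V_j^k-v_\star\Big|\le100\theta v_\star+\beta+2e.$$
By Lemma 2, the score $w=\sum_j(\hat Z_j^k-200\theta\hat V_j^k)$ satisfies
$$g-400\theta v_\star-3\beta-4e\le w\le g+3\beta+4e.$$
Since $A=\mathbf 1\{w\ge4\beta\}$,
$$A(g-\beta)\ge(w-4\beta)_+-4e\ge\Gamma-8e,\qquad\Gamma:=(g-400\theta v_\star-7\beta)_+.$$
Some probe fails with probability at most $4Le^{-L}$, and even then $A(g-\beta)\ge\Gamma-5$.

Finally, $\Gamma\ge0$, so coverage, Lemma 2 and (2) give
$$C\,\mathbb E_\mu\Gamma\ge\mathbb E_d\Gamma\ge\mathbb E_d[g_+]-0.22G-7\beta\ge\tfrac12\mathbb E_d[g_+]-7\beta\ge\beta.\qquad∎$$

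**Length of a duel.** Initially $\Phi\le\log m$. Before the last round both $W_\pm$ exceed $e^{-L}$, so at the end $\Phi\ge-L-1$. Summing Lemmas 1 and 4 up to $T$ and applying Lemma 3,
$$2L\ge2\eta\Big(\frac\beta C\,\mathbb ET-\frac{16L}{\theta\kappa}-1\Big),\qquad\text{so}\qquad\mathbb ET=O\Big(\frac{CHL^3}{\epsilon^2}\Big).\tag{5}$$
This does not require $\star$ to belong to either group.

**Correctness.** Suppose $\star$ belongs to one of the groups. Given the past, $x$, $A$ and $\hat\phi_\star$, the estimate $\hat\Delta_\star$ has mean zero. Hence $1/W_\star$ is a nonnegative martingale starting at 1. Rejecting its group requires $1/W_\star\ge e^L$, which has probability at most $e^{-L}$ by Ville's inequality.

So, except with probability $(m+L^2)e^{-L}\le\delta/2$, all initial estimates are accurate and $\star$ is never deleted. Any output then has error at most $\epsilon/2+\epsilon/12$. This proves (a).

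When the initial estimates are accurate, every duel has gap at least $\epsilon/6-\epsilon/12=\epsilon/12$. Under the assumptions of (b), equation (5) and Markov's inequality show that each block ends its duel with conditional probability at least $1/2$. Abstention then has probability at most $L2^{-L}\le\delta/2$.

**Cost.** A probe on scale $j$ draws $\tilde O(H\rho_j/\epsilon)$ transitions and uses $\tilde O(H/\rho_j^2)$ rollouts for each. It therefore costs $\tilde O(H^3/(\epsilon\rho_j))$ calls in expectation. The expected costs per round are:

- $\tilde O(H^3/\epsilon^2)$ for the gate;
- $O(mH^2)$ for the bets;
- $\sum_j2\kappa R_j\cdot m\cdot\tilde O(H^3/(\epsilon\rho_j))=\tilde O(mH^3)$ for the audit.

By (5), the expected total number of rounds is $\tilde O(CH/\epsilon^2)$. Inaccurate initial estimates add at most $nme^{-L}\le1$ to it. The initial estimates themselves cost $\tilde O(mH/\epsilon^2)$ calls. This proves (b). ∎

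### B.2 Proof of Theorem 2

**Common construction.** There is one action, a start state, and two absorbing states $y\in\{0,1\}$ with reward $y/H$. All other rewards are zero. Let $h=\lfloor H/8\rfloor$, so that $\gamma^{2h+2}\ge1/2$. A *tunnel* with bit $y$ is a deterministic path through types $(y,1),\dots,(y,h)$ into the absorbing state $y$.

Apart from the start and absorbing states, each type has $M$ copies. These states are named by a uniformly random permutation, which all simulators share. A transition enters a uniformly random copy of the next type, except that steps within a tunnel keep the copy index. Under $\mu$, the copy index is uniform.

Reveal the permutation as the estimator encounters it. A query at an unseen name can be coupled with a uniformly random state. With probability $1-O((n+N)^2/M)$, these couplings succeed and no two independently drawn copy indices coincide. New names are then uniform among the unused names, whatever their types.

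Letting $M\to\infty$, we may thus assume that names carry no information and that every random draw produces a new state. A bit drawn at a tunnel entrance is observed only after $h$ calls along that tunnel, so at most $N/h$ such bits are observed. It suffices to prove the bounds on average over the permutation.

We will use the fact that $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le6(a-a')^2$ for $a'\in[1/4,3/4]$.

**Two simulators.** Put $\alpha=100\epsilon/\sqrt h\le1/2$ and $q=2/C\le1/4$. Add *walk* types $(\ell,z,\sigma)$, with integers $|z|\le\ell\le h$ and $\sigma\in\{-1,0,1\}$. Simulator $b\in\{\pm1\}$ moves as follows:

- The start state leads to $(0,0,1)$.
- For $\ell<h$, type $(\ell,z,\sigma)$ leads to $(\ell+1,z+\zeta,1)$, where the step $\zeta\in\{\pm1\}$ has mean $\alpha b\sigma$.
- Type $(h,z,\sigma)$ enters a tunnel whose bit has mean $\frac12+\frac14\sin(z/\sqrt h)$.

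The other $m-2$ simulators send every state to the absorbing state 0. Calls to them are useless, so let $N'$ bound the number of calls to simulators $\pm1$.

With $\omega=h^{-1/2}$, the final position from the start state satisfies
$$\mathbb Ee^{\mathrm i\omega z}=(\cos\omega+\mathrm ib\alpha\sin\omega)^h.$$
Its modulus is at least $(1-1/(2h))^h\ge1/2$. Its argument is $bh\arctan(\alpha\tan\omega)$, whose magnitude lies in $[50\epsilon,1]$. Thus $b\,\mathbb E\sin(\omega z)\ge12.5\epsilon$, and $J_+-J_->3\epsilon$.

To sample $\mu$, draw a type from the average of the two occupancies. If it is a walk type with $\ell<h$, redraw $\sigma$ as $+1,-1,0$ with probabilities $q,q,1-2q$. Call such data points *active*. Reachable walk types have $\sigma=1$, so both occupancies are at most $(2/q)\mu=C\mu$.

We give the estimator all latent variables except the following, for each active point $x_t$:

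- its sign $\sigma_t$;
- the step drawn by each simulator call at $x_t$;
- the bits descending from these calls, until their tunnels have been traversed.

Below a hidden step we reveal the later steps, but not the positions. The real step $\zeta_t$ is revealed. Let $T_t$ count the observed bits that descend from calls at $x_t$, so that $\sum_tT_t\le N'/h$. For inactive points, set $\zeta_t=T_t=0$ and draw an unused $\sigma_t$.

*Step 1: information about $b$ requires information about the signs.* Let $\mathbb P_b$ be the law of the transcript when simulator $b$ is real. Let $\mathbb P$, with expectation $\mathbb E$, be the reference law in which the real steps are fair and independent of the signs.

Under $\mathbb P$, the likelihood of a transcript given $(\sigma_t)_t$ factorizes over $t$. The signs are therefore independent given the transcript. Write $\bar\sigma_t$ for their posterior means. The joint likelihood ratio of signs and transcript is $\prod_t(1+\alpha b\zeta_t\sigma_t)$, so
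$$\frac{d\mathbb P_b}{d\mathbb P}=\prod_t(1+\alpha b\zeta_t\bar\sigma_t).$$
It follows that
$$\mathcal K:=\sum_{b=\pm1}\mathrm{KL}(\mathbb P\|\mathbb P_b)=-\sum_t\mathbb E\log(1-\alpha^2\zeta_t^2\bar\sigma_t^2)\le2\alpha^2\sum_t\mathbb E\bar\sigma_t^2.\tag{6}$$

*Step 2: information about a sign requires many bits.* Fix $t$, and let $f_\sigma$ be the mass function of the transcript under $\mathbb P(\cdot\mid\sigma_t=\sigma)$. Using $\|\sqrt f-\sqrt{f'}\|_2^2\le\mathrm{KL}(f\|f')$,
$$\mathbb E\bar\sigma_t^2=\sum\frac{q^2(f_1-f_{-1})^2}{qf_1+qf_{-1}+(1-2q)f_0}\le2q\big\|\sqrt{f_1}-\sqrt{f_{-1}}\big\|_2^2\le4q\sum_{\sigma=\pm1}\mathrm{KL}(f_0\|f_\sigma).$$

Only the bits counted by $T_t$ have a law, given the past, that depends on $\sigma_t$. Each descends from a single hidden step $\zeta$. Suppose the current posterior mean of $\zeta$ is $w$ when $\sigma_t=0$. When $\sigma_t=\pm1$ it is $(w+a)/(1+aw)$ with $|a|=\alpha$, which differs from $w$ by at most $2\alpha$.

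The mean of the bit lies in $[1/4,3/4]$. It is affine in $\zeta\in\{\pm1\}$, with slope of magnitude at most $1/(4\sqrt h)$. The two predictive means thus differ by at most $\alpha/(2\sqrt h)$. By the chain rule and $\mathbb P(\sigma_t=0)\ge1/2$,
$$\mathrm{KL}(f_0\|f_{\pm1})\le\frac{2\alpha^2}h\,\mathbb E[T_t\mid\sigma_t=0]\le\frac{4\alpha^2}h\,\mathbb ET_t.$$

*Step 3: conclusion.* We have shown $\mathbb E\bar\sigma_t^2\le32q\alpha^2\,\mathbb ET_t/h$. We also have $\mathbb E\bar\sigma_t^2\le\mathbb E\sigma_t^2=2q$. Substituting into (6),
$$\mathcal K\le\min\Big\{4q\alpha^2n,\ \frac{64q\alpha^4N'}{h^2}\Big\}=O\Big(\min\Big\{\frac{\epsilon^2n}{CH},\ \frac{\epsilon^4N'}{CH^4}\Big\}\Big).$$
An $\epsilon$-accurate estimate identifies $b$, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge1/2$. Pinsker's inequality and the triangle inequality then give $\mathcal K\ge1/4$. Hence $n=\Omega(CH/\epsilon^2)$ and $N'=\Omega(CH^4/\epsilon^4)$. We may take $N'=N$ in general, and $N'=2N/m$ under equal budgets.

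**Many simulators.** Replace the walk by *middle* types $\sigma\in\{\pm1\}^m$. Simulator $k$ moves from the start to a uniformly random $\sigma$ with $\sigma_k=1$. From any $\sigma$, it enters a tunnel whose bit has mean $\frac12+3\epsilon(-1)^k\sigma_k$. Thus $J_k=\gamma^{h+2}(\frac12+3\epsilon(-1)^k)$, and even and odd candidates differ in value by at least $3\epsilon$.

Let model 0, which is not a candidate, use a uniform $\sigma$ and a fair bit. Let $\mu$ be its occupancy. Every candidate's occupancy is at most $2\mu$.

Reveal everything except the vectors $\sigma$ of middle states that appear in the data, and the untraversed bits that simulators draw from those states. Let $\mathbb P_k$ be the law of the transcript when the data come from model $k$. The initially revealed data have the same law for all $k\ge0$, because a real bit drawn from a middle state is marginally fair. Given these data, the hidden coordinates are independent, and only the $k$-th coordinates differ in law between $\mathbb P_0$ and $\mathbb P_k$.

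Those coordinates affect only bits drawn by simulator $k$. Let $T_k$ count the observed ones. Their predictive means always lie within $3\epsilon$ of $1/2$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le216\,\epsilon^2\,\mathbb E_0T_k.$$
We have $\sum_kT_k\le N/h$, and each parity class contains at least $m/3$ candidates. So some even $k$ and some odd $k$ both satisfy $\mathbb E_0T_k\le3N/(mh)$. The estimator distinguishes these two candidates, and Pinsker's inequality gives $N=\Omega(mH/\epsilon^2)$. Averaging the two lower bounds on $N$ completes the proof. ∎
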